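# Agreement in partially-shared pessimistic bilevel multi-follower programming: existence, algorithm, and complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-shared pessimistic bilevel multi-follower (PBLMF) problem, a decision of the leader is feasible only if all followers accept the same value of the shared variables. This study asks how such a decision can be found. The leader divides $l$ budgets among $M$ linear followers who share $l$ variables, and each follower sees only his own allocation. An empty allocation of a budget makes a follower choose the least value of the corresponding variable, and a full allocation the greatest. Under these assumptions a feasible decision always exists. For arbitrarily many followers of bounded size we prove a dichotomy. If $l=1$, a feasible decision can be found in polynomial time. For every fixed $l\ge2$, finding one is PPAD-complete once the size bound is a sufficiently large constant. The hardness depends on meeting the budgets precisely: for fixed $l$, exact agreement with budget error at most $\epsilon$ times the largest allocation cap is computable in time polynomial in the input length and $1/\epsilon$.

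**Keywords:** bilevel programming; pessimistic formulation; multiple followers; shared variables; PPAD

## 1 Introduction

Bilevel programming describes a leader who must anticipate the optimal reactions of followers [1]. In the pessimistic formulation he prepares for the worst of these reactions [2]. Models with several followers have been studied for independent followers [3] and for various kinds of interaction [4].

Zheng, Zhu and Yuan [5] introduced the partially-shared linear PBLMF problem, in which a variable $z$ is a decision variable of every follower, and proposed a penalty algorithm for it. This model has a difficulty that is absent with a single follower. The followers may disagree about $z$, and then the leader's decision produces no outcome. Before he can optimize, the leader must make them agree.

Complexity results for bilevel programming mostly concern optimal values. The linear problem is NP-hard [6], even with one leader variable [7]. It is polynomially solvable when a single follower has a fixed number of constraints [8]. Recently, Aussel, Salas and Schmidt [9] proved that the pessimistic linear problem with followers playing a Nash game is $\Sigma_2^p$-complete. These results do not say how hard it is to find an agreement that is known to exist.

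Such questions are measured by the class PPAD [10], whose complete problems include finding a Nash equilibrium [11]. Fixed points of planar maps are PPAD-complete [12, 13], and related problems on pairs of planar curves are studied in [14, 15]. In those problems the difficulty is carried by maps that are given by large circuits. On the other hand, Fisher markets with a fixed number of goods and any number of buyers with piecewise linear concave utilities are solvable in polynomial time [16]. The following example shows why one might expect the partially-shared model to be tractable as well.

**Example 1.1** As in [5], a company directs $M$ construction teams which use common equipment. It divides a crane budget and a piling budget among the teams. Each team solves a small linear program and states how much crane capacity and piling capacity should be installed. The company needs all the answers to coincide. Every team is simple, and the teams interact only through two capacities and two budgets. The plane of capacities therefore splits into $O(M^2)$ cells on which nothing changes combinatorially.

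We show that this expectation is right for one shared variable and, unless PPAD is tractable, wrong for two. Under the assumptions of Section 2, the contributions are as follows.

1. An agreement and a pessimistic solution always exist (Theorem 2.1).
2. For followers of bounded size, an agreement can be found in polynomial time when $l=1$. For fixed $l$ there is an approximation scheme with respect to the budgets (Theorems 3.1 and 3.2).
3. For every fixed $l\ge2$, finding an agreement is PPAD-complete, even when all followers have constant size (Theorem 4.1).

The third statement is the main result, and to our knowledge it is new. Several ingredients are classical. The existence proof is the usual variational inequality argument [17]. The algorithm for $l=1$ is a constructive version of the mountain climbing theorem [18, 19]. The reduction stores equations as digits of one number, as in the knapsack reduction of [20], and its basic gadget is a piecewise linear form of Whitney's cusp [21].

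Section 2 gives the model and the existence theorem. Section 3 presents the algorithms, and Section 4 proves hardness. A small application is given in Section 5, and Section 6 concludes.

## 2 Concept and existence of agreements

Let $X_i=\prod_{k=1}^l[0,\kappa_{ik}]$ with $\kappa_{ik}>0$, let $0\le\beta\le\sum_i\kappa_i$, and put
$$X=\Big\{x=(x_1,\dots,x_M): x_i\in X_i,\ \sum_{i=1}^M x_i=\beta\Big\}.$$
We consider the following case of the model of [5]:
$$\min_{x\in X}\ \sup_{(y_i,z)\in\Psi_i(x_i)}\Big[c^Tx+\sum_{i=1}^M d_i^Ty_i+s^Tz\Big],\tag{1}$$
where $\Psi_i(x_i)$ is the solution set of the $i$th follower's problem
$$\min_{y_i,z}\ u_i^Ty_i+v_i^Tz\quad\text{s.t.}\quad A_ix_i+B_iy_i+C_iz\le b_i,\quad y_i\ge0,\quad z\in[0,1]^l.\tag{2}$$
All data are rational, $\|\cdot\|$ is the maximum norm, and $a^+=\max\{a,0\}$.

**Definition 1**

(a) The inducible region is $IR=\{(x,y_1,\dots,y_M,z):x\in X,\ (y_i,z)\in\Psi_i(x_i)\text{ for all }i\}$.

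(b) A point $x$ is an *agreement* if it is the first component of a point of $IR$.

(c) For an agreement $x$, let $\varphi(x)$ be the supremum in (1). A *pessimistic solution* is a point of $IR$ whose objective value equals $\varphi(x)$ and whose $x$ minimizes $\varphi$ over all agreements.

(d) The *size* of a follower is the number of variables plus the number of constraints in (2).

The following assumptions are made throughout.

**Assumption (A)** For every $i$ and $x_i\in X_i$, the feasible set of (2) is non-empty and bounded.

**Assumption (B)** For every $i$, $k$, $x_i\in X_i$ and $(y_i,z)\in\Psi_i(x_i)$, we have $z_k=0$ if $x_{ik}=0$, and $z_k=1$ if $x_{ik}=\kappa_{ik}$.

No monotonicity is assumed between these extremes. We denote by $\mathrm{AGREE}(l,m)$ the problem of finding an agreement when (A) and (B) hold and every follower has size at most $m$. The number $M$ is part of the input.

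The penalty algorithm of [5] does not solve this problem. Let two followers maximize $z$ subject to $z\le x_i$, let $x_1+x_2=1$, and let the leader's objective be zero. The penalized value function of [5] is then $-\rho|x_1-x_2|$. For every $\rho>0$ its minimizers are $(1,0)$ and $(0,1)$, so the stopping test is never met. The only agreement is $(1/2,1/2)$.

We first recall a standard fact.

**Lemma 2.1** *Consider a linear program with bounded feasible sets whose right-hand side is affine in a parameter. Break ties lexicographically so that the solution is unique. On the set of feasible parameters, the solution is continuous and piecewise affine, and its pieces have descriptions of polynomial length. If the program has bounded size, there are boundedly many pieces and they can be listed in polynomial time.*

*Proof* Lexicographic dual feasibility of a basis does not depend on the parameter. Each such basis gives the solution, as an affine function, on the closed polyhedron where it is primal feasible. These finitely many polyhedra cover the feasible parameters. The length bound follows from Cramer's rule. □

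Let $\zeta_i(x_i)$ be the $z$-part of the lexicographically least point of $\Psi_i(x_i)$, and write $\zeta(x)=(\zeta_1(x_1),\dots,\zeta_M(x_M))$. By Lemma 2.1, $\zeta$ has a Lipschitz constant $L$ of polynomial length. If all $\zeta_i(x_i)$ coincide, then $x\in X$ is an agreement.

**Theorem 2.1** *Under Assumptions (A) and (B), $IR$ is non-empty and problem (1) has a pessimistic solution. Moreover, $\mathrm{AGREE}(l,m)$ belongs to PPAD.*

*Proof* For $x\in\prod_iX_i$, let $G(x)$ be the Euclidean projection of $x-\zeta(x)$ onto $X$. Suppose that $x'=G(x)$ satisfies $\|x'-x\|\le\epsilon$, and that $\zeta_{ik}(x_i')>\zeta_{jk}(x_j')$.

By (B), $x_{ik}'>0$ and $x_{jk}'<\kappa_{jk}$. Hence some of budget $k$ can be moved from $i$ to $j$. The projection inequality in this direction gives $\zeta_{ik}(x_i)-\zeta_{jk}(x_j)\le2\epsilon$. Therefore
$$\|\zeta_i(x_i')-\zeta_j(x_j')\|\le2(L+1)\epsilon\quad\text{for all }i,j.\tag{3}$$
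Brouwer's theorem gives a point with $\epsilon=0$, so $IR\neq\emptyset$.

Next, minimize the sum of the followers' objectives over all their constraints. The value of this joint program equals the sum of the individual values exactly when $x$ is an agreement. In that case its solutions are exactly the common reactions. Apply Lemma 2.1 to the joint program, breaking ties first against the leader. It follows that the agreements form a compact set on which $\varphi$ is continuous, so a pessimistic solution exists.

Finally, for a polynomial-time computable Lipschitz self-map of a box, finding $x$ with $\|G(x)-x\|\le\epsilon$ is in PPAD when $\epsilon$ and the Lipschitz constant are given in binary [10, 22]. Given such an $x$, choose for each $i$ a piece of $\zeta_i$ containing $x_i'$. Minimizing $\max_{i,j}\|\zeta_i-\zeta_j\|$ over $X$ and these pieces is a linear program. Its value has polynomial length, with a bound independent of $\epsilon$. By (3), the value is zero for a suitable $\epsilon$ of polynomial length. This completes the proof. □

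## 3 Algorithms

Let $l=1$. A *bracket* is a pair $p,q\in\prod_iX_i$, together with levels $\alpha\le\gamma$, such that:

- $\zeta_i(p_i)=\alpha$ and $\zeta_i(q_i)=\gamma$ for all $i$;
- $\alpha\le\zeta_i\le\gamma$ on the segment from $p_i$ to $q_i$;
- $\beta$ lies between $\sum_ip_i$ and $\sum_iq_i$, in either order.

We allow $p_i>q_i$. The words "first", "last" and "before" refer to the direction from $p_i$ to $q_i$.

**Algorithm**

- Step 0. Set $p_i=0$, $q_i=\kappa_i$, $\alpha=0$ and $\gamma=1$.
- Step 1. Find the largest drop $\Delta=\zeta_j(r_j)-\zeta_j(r_j')$ over all $j$ and all $r_j,r_j'$ on the $j$th segment with $r_j$ not after $r_j'$. Choose both points among the ends of pieces. If $\Delta=0$, go to Step 3.
- Step 2. Put $\gamma'=\zeta_j(r_j)$ and $\alpha'=\zeta_j(r_j')$. For $i\ne j$, let $r_i$ be the first point with value $\gamma'$, and let $r_i'$ be the last point before $r_i$ with value $\alpha'$. Replace $(p,q)$ by one of $(p,r)$, $(r',r)$, $(r',q)$ whose two sums enclose $\beta$. Go to Step 1.
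- Step 3. List $\alpha$, $\gamma$ and the values at all breakpoints inside the segments in increasing order. For each value, write down the vector of first points with this value, and then the vector of last points. Find two consecutive vectors whose sums enclose $\beta$, and return their convex combination with sum $\beta$.

**Theorem 3.1** *For every fixed $m$, the algorithm solves $\mathrm{AGREE}(1,m)$ in polynomial time.*

*Proof* By (B), Step 0 gives a bracket. We show that the three pairs in Step 2 satisfy the range condition, with levels $(\alpha,\gamma')$, $(\alpha',\gamma')$ and $(\alpha',\gamma)$ respectively.

For follower $j$, maximality of $\Delta$ gives $\zeta_j\le\gamma'$ up to $r_j'$, and $\zeta_j\ge\alpha'$ from $r_j$ on. For $i\ne j$, we have $\zeta_i\le\gamma'$ up to $r_i$, and $\zeta_i\ge\alpha'$ between $r_i'$ and $r_i$. After $r_i$ we still have $\zeta_i\ge\alpha'$, since no drop exceeds $\Delta$. Two consecutive sums in the chain $p,r,r',q$ enclose $\beta$. Hence Step 2 produces a bracket.

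If $\Delta>0$, then $r_j\ne p_j$ and $r_j'\ne q_j$, so both points are breakpoints interior to the $j$th segment. The total number of interior breakpoints therefore decreases in Step 2, and there are $O(M)$ iterations. Every level is a value at the end of an original piece. Every computed endpoint is such an end or solves one linear equation on an original piece. So the numbers have polynomial length.

In Step 3, every $\zeta_i$ is nondecreasing along its segment, and the list leads from $p$ to $q$. Between consecutive vectors, all $\zeta_i$ are affine with the same end values. Thus the returned point is an agreement. □

For larger $l$ we can still obtain exact agreement if the budgets may be missed slightly. Put $\kappa=\max_{i,k}\kappa_{ik}$.

**Theorem 3.2** *Fix $l$ and $m$. For an instance of $\mathrm{AGREE}(l,m)$ and $0<\epsilon<1$, one can find $x_i\in X_i$ with all $\zeta_i(x_i)$ equal and $\|\sum_ix_i-\beta\|\le\epsilon\kappa$, in time polynomial in the input length and $1/\epsilon$.*

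*Proof* Put $\delta=\epsilon\kappa/(2M)$, and cover each $X_i$ by cubes $\delta(g+[0,1]^l)$ with integral $g$. Intersect the cubes with the pieces of $\zeta_i$ and take images under $\zeta_i$. This gives polynomially many polytopes in $\mathbb R^l$. Since $l$ is fixed, we can compute one point $z$ in every face of the arrangement of their defining hyperplanes.

For each such $z$, list the cubes that meet $\zeta_i^{-1}(z)$. Dynamic programming over the sums of indices decides whether listed cubes $g_1,\dots,g_M$ exist with $\|\delta\sum_ig_i-\beta\|\le M\delta$. The lists are constant on each face. So the search succeeds on the face containing the common value found in Theorem 2.1. Choosing $x_i\in\zeta_i^{-1}(z)$ in the cube $g_i$ gives an error of at most $2M\delta$. □

## 4 Complexity of agreement on two shared variables

In the problem End-of-Line we are given circuits $\mathrm{Succ}$ and $\mathrm{Pred}$ on binary strings, with $\mathrm{Pred}(0)=0\ne\mathrm{Succ}(0)$. We must find $P$ with $\mathrm{Pred}(\mathrm{Succ}(P))\ne P$, or $Q\ne0$ with $\mathrm{Succ}(\mathrm{Pred}(Q))\ne Q$. This problem is PPAD-complete [10, 11].

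The reduction has three stages.

1. End-of-Line is written as a sequence of small changes to a system of equations.
2. This sequence becomes a continuous motion of exponentially many points in the plane, one for each assignment. Points of valid assignments stay near the origin, and the others stay far away.
3. One shared variable serves as the clock of the motion. A special follower can agree with the others only while a point is passing between near and far.

### 4.1 Derivations

A *system* consists of variables and equations. Each variable has the *states* $0,1,\dots,2k$, where $k\in\{1,2\}$ depends on the variable. Each equation has the form $g=0$. Here $g$ is a sum of nondecreasing integer-valued functions of one, two or three single variables, and $|g|\le6$. An assignment of states is *valid* if it satisfies all equations. A *bit* is a constant $0$ or $1$, or an indicator $[\xi\ge1]$ or $[\xi\ge2]$ of a variable $\xi$.

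**Definition 2** There are three kinds of *steps*.

(a) A *cut* adds an equation $g=0$ on existing variables.

(b) An *extension* adds a variable $\xi$ and the equation $g:=\xi-2\omega=0$. Here either $k=2$ and $\omega=2-a-b$, or $k=1$ and $\omega=1-a$, where $a$ and $b$ are bits of the old system.

(c) A *switch* replaces an equation $c=0$, where $c$ is a bit, by $g:=\tau+2\sigma+2c-6=0$. Here $\sigma$ and $\tau$ are new variables with $k=1$.

A *derivation* is a sequence of systems in which each one arises from its predecessor by a step or a reversed step. A *defect* is an assignment that is valid for the smaller system of some cut but violates the added equation.

**Lemma 4.1** *From an instance of End-of-Line one can construct in polynomial time a derivation with the following properties.*

1. *It starts with the empty system.*
2. *In the last system, a variable $\sigma$ with $k=1$ occurs in just one equation, namely $[\sigma\ge1]-1=0$.*
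3. *Each variable is introduced once, and occurs in the equations of $O(1)$ steps.*
4. *Every defect yields a solution of End-of-Line in polynomial time.*

*Proof* An extension with $k=2$ acts as a gate, because its equation forces $[\xi\ge1]=\mathrm{NAND}(a,b)$. We use circuits of such gates with bounded fan-out.

Consider a system consisting of *main* variables with $k=1$, gates that read their bits, and further equations called *tests*. Each assignment of the main variables determines the gates uniquely. We say that the system *describes* the set of main assignments that pass the tests. Any set recognized by a circuit is described by a system of comparable size.

*Transfer.* Let $\Gamma$ describe $\mathcal R$ on main variables $Y$, and let $\Gamma'$ describe $\mathcal R'$ on $(Y,Y')$, with disjoint sets of gates. Let $F(Y)\in\{0,2\}^{Y'}$ be computed by a circuit. We pass from $\Gamma$ to $\Gamma'$ as follows.

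1. Add gates computing the bits $1-F/2$.
2. Add $Y'=F(Y)$ by extensions with $k=1$.
3. Add the gates of $\Gamma'$, and then add its tests by cuts.
4. Remove the tests of $\Gamma$ and the equations defining $Y'$ by reversed cuts.
5. Remove the gates of $\Gamma$ and of $F$ by reversed extensions, in reverse topological order.

A defect in part 3 lies in the graph of $F$ over $\mathcal R$ but not in $\mathcal R'$. A defect in part 4 lies in $\mathcal R'$ but not in this graph.

*The chain.* Write binary strings over $\{0,2\}$, and let $P,Q$ be blocks of main variables. In the sets below, $P$ and $Q$ range over such strings.

Let $\Gamma_0$ be empty. Let $\Gamma_1$ have main variables $P$ and two tests. One says that all entries of $P$ lie in $\{0,2\}$. The other is $c=0$, where the gate bit $c$ equals $[P\ne0]$. Thus $\Gamma_1$ describes $\{0\}$. Let $\Gamma_2$ arise from $\Gamma_1$ by a switch on $c=0$, with $\sigma,\tau$ as new main variables. Let $\Gamma_3,\Gamma_4,\Gamma_5$ describe
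$$\begin{aligned}
\mathcal R_3&=\{(P,\sigma):\sigma=2,\text{ or }\sigma=1\text{ and }P\ne0\},\\
\mathcal R_4&=\{(P,2,\mathrm{Succ}(P))\}\cup\{(P,1,P):P\ne0\},\\
\mathcal R_5&=\{(\sigma,Q):\sigma\ge1,\ Q\ne0\},
\end{aligned}$$
where $\mathcal R_4$ is a set of triples $(P,\sigma,Q)$. We choose $\Gamma_5$ so that it has property 2.

The system $\Gamma_2$ describes the graph of $\tau=6-2\sigma-2[P\ne0]$ over $\mathcal R_3$. The set $\mathcal R_4$ is also a graph over $\mathcal R_3$. Hence the transfers $\Gamma_0\to\Gamma_1$, $\Gamma_3\to\Gamma_2$ and $\Gamma_3\to\Gamma_4$ have no defects.

For the transfer $\Gamma_5\to\Gamma_4$, take $P=\mathrm{Pred}(Q)$ if $\sigma=2$, and $P=Q$ if $\sigma=1$. Every defect has $\sigma=2$, and there are two cases.

- If $(P,2,\mathrm{Succ}(P))$ is not in the graph, then $\mathrm{Pred}(\mathrm{Succ}(P))\ne P$. This also holds when $\mathrm{Succ}(P)=0$, because then $P\ne0=\mathrm{Pred}(0)$.
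- If $(\mathrm{Pred}(Q),2,Q)$ with $Q\ne0$ is not in $\mathcal R_4$, then $\mathrm{Succ}(\mathrm{Pred}(Q))\ne Q$.

Both cases give a solution. Concatenate these pieces in the order $\Gamma_0,\dots,\Gamma_5$, reversing where necessary. Only a constant number of circuits is used, so property 3 holds. This completes the proof. □

### 4.2 A continuous motion

Number the variables of the derivation $1,\dots,n$, and its equations $g_1,g_2,\dots$. Give each variable a real parameter $r$, with *nodes* $r=0,1,\dots,4k+1$. The interval $[2j,2j+1]$ is its *branch* $j$, and the intervals between branches are *links*. The state of the variable is $j$ on branch $j$, and is interpolated linearly on links.

A *shape* assigns a number to each node. We use the following shapes.

| | $k=1$ | $k=2$ |
|---|---|---|
| open | $(-7,\frac12,\frac12,\frac12,\frac12,7)$ | $(-7,\frac12,\frac12,\frac12,\frac12,\frac32,\frac32,\frac32,\frac32,7)$ |
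| folded | $(-7,7,7,-7,-7,7)$ | $(-7,7,7,-7,-7,7,7,-7,-7,7)$ |
| closed | $(-7,7,7,7,7,7)$ | not used |

A *frame* consists of a shape for each variable, a set $\mathcal E$ of *stored* equations, and a pair $(H,V)$ of sums of functions of single states. Its value is
$$\Big(H,\ V+\sum_{\nu\in\mathcal E}100^\nu g_\nu\Big)=\sum_{i=1}^ne_i,\tag{4}$$
where $e_i=(e_{i1},e_{i2})$ depends only on the state of variable $i$. The constant term of an equation is assigned once and for all to one of its variables. The constant terms of $H$ and $V$ are assigned to a variable of the current step.

A system is represented by the frame in which its variables are folded, all other variables are open, its equations are stored, and $(H,V)=(0,0)$. Each step is replaced by a list of frames. Every entry of the list changes only what it names, and a pair gives the new $(H,V)$. A reversed step uses the same frames in reverse order.

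- **Cut:** $(7g,0)$; store $g$; $(0,0)$.
- **Extension:** $(\omega,0)$; $(\omega,7g)$; fold $\xi$; $(7g,7g)$; store $g$; $(0,0)$.
- **Switch:** $(1-8c,0)$; remove $c$ from $\mathcal E$; $(1-8c,h)$; $(1-c,h)$; fold $\sigma$; $(\omega,h)$; $(\omega,7g)$; fold $\tau$; $(7g,7g)$; store $g$; $(0,0)$.

In the switch we put $h=6(\sigma+c)-15$ and $\omega=3-\sigma-c$, so that again $g=\tau-2\omega$. After the last system we append one frame, in which $\sigma$ is closed. Number all frames $t=0,\dots,T$.

At an integer point $(r,t)$, let $W_i(r,t)$ be the shape value of variable $i$, and let $e_i(r,t)$ be its term in (4). Cut every unit square along a diagonal and interpolate linearly. Extend both functions to $\mathbb R^2$ by projecting onto $[0,4k+1]\times[0,T]$. They have two useful properties.

- The function $e_{i2}$ is nondecreasing in $r$, because $V$ and all $g_\nu$ are nondecreasing in each state.
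- The pair $(W_i,e_i)$ has $O(1)$ affine pieces, because it changes in only $O(1)$ transitions.

**Definition 3** A *position* is a tuple $(t,w,r_1,\dots,r_n)$ with $0\le t\le T$, $|w|<7$, and $W_i(r_i,t)=w$ for all $i$. Put $E=\sum_ie_i(r_i,t)$. The position is *critical* if
$$w=E_1\quad\text{and}\quad4<\|E\|<7.$$

**Lemma 4.2** *At every position with $t=0$ we have $E=0$. At every position with $t=T$ we have $|E_2|\ge7$. The states at a critical position form a defect.*

*Proof* The shapes have the following properties at any position.

(i) A folded variable lies on a branch, since its links have the values $\pm7$.

(ii) An open variable has state $0$ if $w\le0$. It has state $2\min\{w,k\}$ if $w$ is a positive integer.

(iii) While a variable is being folded, and $w$ is a nonnegative integer, its state either equals $j=2\min\{w,k\}$ or differs from $j$ by at least $1$.

To see (iii), consider the two links next to branch $j$, where they exist. The one on the right has values at least $w+\frac12$ in both shapes. The one on the left has values at most $w-\frac12$ in both shapes. The interpolation preserves these bounds.

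Now consider a position with $w=E_1$. The function $H$ depends only on folded variables. In each transition in which $V$ depends on an open variable, the lists show that $w$ is an integer or $w\le0$. By (ii), that variable lies on a branch. Hence, when no shape changes, $E$ is the linear interpolation in $t$ of the two values (4) at the given states. During a folding, $E$ is given by (4) at the real state of the folding variable, because $V$ is affine in that state and no stored equation contains it.

In all these cases $|V|\le42$. Suppose that an equation stored throughout the transition is violated, and let $\nu$ be the largest index of such an equation. Outside the transitions that change $\mathcal E$, this gives
$$|E_2|\ge100^\nu-6\sum_{\mu<\nu}100^\mu-42\ge7.\tag{5}$$

Consider a transition that changes $\mathcal E$. An assignment violating the affected equation has $|H|\ge7$. An assignment satisfying it has $(H,V)\in\{(0,0),(1,0)\}$, and then either $E=(H,V)$ or (5) applies. So these transitions contain no critical position.

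In the remaining transitions we may therefore assume that all stored equations hold and $E=(H,V)$.

*Cut.* In the first transition $E=0$ unless $g\ne0$, and in that case the states form a defect. In the last transition $g=0$, so $E=0$.

*Extension.* In the first transition $0\le H\le2$ and $V=0$. In the second, $w=\omega$, so (ii) gives $g=0$ and $E=(\omega,0)$. During the folding, (iii) gives $g=0$ or $|g|\ge1$. The same alternative holds in the following transition, where $g$ is an integer. In both of these transitions, $g=0$ gives $\|E\|\le2$, and $|g|\ge1$ gives $|V|\ge7$. After $g$ is stored, $E=0$.

*Switch.* While $c$ is stored, $c=0$ and $\|E\|\le1$. Next consider the transitions from its removal to the end of the folding of $\sigma$.

- If $c=0$, then $w=1$. Either $\sigma=2$ and $-3\le V\le0$, or $\sigma\le1$ during the folding and $V\le-9$.
- If $c=1$, then $H=-7$ in the first of these transitions. Afterwards $w\le0$. Either $\sigma=0$ and $V=-9$, or $1\le\sigma\le2$ during the folding, and then $H=0$ and $|V|\le3$.

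In the next three transitions, up to the end of the folding of $\tau$, the state $\sigma$ is an integer.

- If $\sigma+c\le1$, then $h\le-9$ and $g\le-2$. So $V\le-9$ throughout.
- If $\sigma+c\ge2$, then $|h|=3$, $\omega\in\{0,1\}$ and $0\le H\le1$. Before the folding, $V$ moves between $h$ and $7g=0$, by (ii). During the folding, $g=0$ or $|g|\ge1$, by (iii).

The rest of the switch is the same as the end of an extension. In none of these cases is $4<\|E\|<7$.

*Closing.* In the last transition, the first link of $\sigma$ keeps the value $7$. Thus $\sigma=0$ or $1\le\sigma\le2$, and the term of $\sigma$ in (4) is constant on $[1,2]$. Therefore, at every position, either $E=0$ or (5) holds. At $t=T$ only $\sigma=0$ is possible, which violates a stored equation.

Finally, all $e_i$ vanish at $t=0$. This completes the proof. □

### 4.3 The followers

We specify each follower by his reaction map. The next lemma turns such a map into a linear program.

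**Lemma 4.3** *Let $f:X_i\to[0,1]^2$ be continuous and affine on each of $O(1)$ given rational convex polygons covering the rectangle $X_i$. One can construct in polynomial time a follower of size $O(1)$ who satisfies (A) and whose optimal solutions all have $z=f(x_i)$.*

*Proof* Let $\mathcal L$ be a set of affine functions defining the lines through all edges of the polygons. Put $\psi(x)=\sum_{\ell\in\mathcal L}|\ell(x)|$. With $p$ ranging over the vertices of the line arrangement in $X_i$, the follower solves
$$\min\sum_p\psi(p)y_p\quad\text{s.t.}\quad\sum_py_pp=x_i,\quad\sum_py_p=1,\quad z=\sum_py_pf(p),\quad y\ge0.$$
By convexity the objective is at least $\psi(x_i)$. This value is attained by using the vertices of a cell containing $x_i$. Equality forces all $p$ with $y_p>0$ to lie weakly on one side of each line. They then lie in one closed cell, where $f$ is affine. Hence $z=f(x_i)$. □

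**Theorem 4.1** *For every fixed $l\ge2$ there is a constant $m_l$ such that $\mathrm{AGREE}(l,m)$ is PPAD-complete for all $m\ge m_l$. Hardness holds even if each follower's optimal $z$ is always unique. In particular, computing a pessimistic solution of (1) is PPAD-hard for such instances.*

*Proof* Membership is Theorem 2.1. It suffices to prove hardness for $l=2$, since further coordinates can be added with $z_k=x_{ik}$.

After translations and a rescaling of $z$, we may take the sets $X_i$ to be squares centred at the origin, the budget to be $\beta=0$, and
$$z=(t,w)\in Z:=[-1,T+1]\times[-7,7].$$
Assumption (B) then says that each side of $X_i$ is mapped to the corresponding side of $Z$. Let $\Pi$ be the projection onto $Z$. Choose $\Lambda\ge1$ with $\|e_i\|\le\Lambda$ for all $i$, and put
$$\epsilon=\frac1{9n+6},\qquad K=1+2\Lambda+\frac{4\Lambda^2}{\epsilon},\qquad N=T+13,\qquad R=\Lambda+2nKN.$$
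All these numbers have polynomial length. There are $n+2$ followers, and all except follower $0$ have $X_i=[-R,R]^2$.

*Followers $1,\dots,n$.* Define
$$\Phi_i(r,t)=\big(Kt+e_{i1}(r,t),\ \epsilon r+e_{i2}(r,t)\big).$$
We claim that $\Phi_i$ is a homeomorphism of $\mathbb R^2$. The partial derivatives of $e_i$ are bounded by $2\Lambda$. For fixed $t$, the second coordinate increases in $r$ with slope at least $\epsilon$. Prescribing this coordinate therefore determines $r$ as a $(2\Lambda/\epsilon)$-Lipschitz function of $t$. Along this curve, the first coordinate increases in $t$ with slope at least $K-2\Lambda-4\Lambda^2/\epsilon=1$. The claim follows.

We can thus define
$$\zeta_i(\Phi_i(r,t))=\Pi\big(t,W_i(r,t)\big).$$
On the right and left sides of $X_i$ we have $t\ge N$ and $t\le-N$ respectively. On the top and bottom sides we have $r\ge9$ and $r\le0$, so $W_i=7$ and $W_i=-7$ respectively. Hence (B) holds.

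*Follower $n+1$.* This follower cancels the terms $Kt$. Let $\Theta$ be a fixed rational piecewise affine homeomorphism of $\mathbb R^2$ that equals $-\mathrm{id}$ on $[-1,1]^2$ and $\mathrm{id}$ outside $(-2,2)^2$.

To obtain $\Theta$, let $a_j$ and $b_j$ be the corresponding corners of the two squares, in cyclic order. Triangulate the ring between the squares by the edges $a_jb_j$ and $a_jb_{j+1}$. The map $a_j\mapsto a_{j+1}$, $b_j\mapsto b_j$ carries this triangulation onto the one with the opposite diagonals. It extends by a quarter turn inside and by the identity outside. Apply it twice.

For $x=(x^1,x^2)$, put
$$\zeta_{n+1}(x)=\Pi\Big(N\,\Theta\Big(\frac{x^1}{nKN},\frac{x^2}{\epsilon N}\Big)\Big).$$
The choice of $R$ gives (B). A point $(t,w)$ in the interior of $Z$ has exactly one preimage, namely $-(nKt,\epsilon w)$.

*Follower $0$.* Put $R_1=(n+1)R$ and $X_0=[-R_1-N,R_1+N]^2$. Let $\bar x$ be the projection of $x$ onto $[-R_1,R_1]^2$, and define
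$$\zeta_0(x)=\Pi\Big(\big(T\min\{1,(6-\|x\|)^+\},\ \max\{-6,\min\{6,-x^1\}\}\big)+x-\bar x\Big).$$
The term $x-\bar x$ ensures (B).

All these maps are continuous and have $O(1)$ rational pieces, which are computable in polynomial time. By Lemma 4.3 they are the reactions of followers of constant size. The leader's objective may be taken to be zero.

*Decoding an agreement.* Let $x$ be an agreement with common value $(t,w)$. The budget equation gives $\|x_0\|\le R_1$. Hence $x_0=\bar x_0$ and
$$(t,w)\in[0,T]\times[-6,6],$$
which lies in the interior of $Z$.

For $1\le i\le n$ it follows that $x_i=\Phi_i(r_i,t)$, with $W_i(r_i,t)=w$ and $0<r_i<9$. So $(t,w,r_1,\dots,r_n)$ is a position. Also $x_{n+1}=-(nKt,\epsilon w)$. Summing over the followers gives
$$-x_0=(E_1,E_2+\eta),\qquad|\eta|\le\epsilon(9n+6)=1.\tag{6}$$

If $t=0$, the formula for $\zeta_0$ gives $\|x_0\|\ge6$. But Lemma 4.2 and (6) give $\|x_0\|\le1$, a contradiction. If $t=T$, the formula gives $\|x_0\|\le5$, while Lemma 4.2 and (6) give $\|x_0\|\ge6$, again a contradiction.

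Thus $0<t<T$, which means $5<\|x_0\|<6$. The formula for $\zeta_0$ and (6) now give $w=E_1$ and $4<\|E\|<7$. The position is critical. By Lemmas 4.2 and 4.1, it yields a solution of End-of-Line in polynomial time. This completes the proof. □

## 5 An application

We illustrate the algorithm with a company whose three departments share one warehouse of capacity $z$. The CEO distributes $\beta=4.5$ units of investment, at most $3$ to each department, and wishes to minimize $z$. Departments 2 and 3 maximize $z$ subject to $3z\le x_i$. Department 1 changes its storage needs at two investment thresholds, and solves
$$\begin{aligned}\min\ &y_{11}+y_{12}\\ \text{s.t.}\ \ &y_{11}\ge x_1-1,\quad y_{12}\ge x_1-2,\quad 0\le y_{11},y_{12}\le3,\\ &z=\tfrac23x_1-y_{11}+y_{12},\quad 0\le z\le1.\end{aligned}$$
Its reaction joins the points $(0,0)$, $(1,\frac23)$, $(2,\frac13)$ and $(3,1)$. Assumptions (A) and (B) hold.

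Step 1 finds the drop $\Delta=\frac13$, and Step 2 gives $r=(1,2,2)$ and $r'=(2,1,1)$. The sums along $p,r,r',q$ are $0,5,4,9$, so any of the three brackets may be chosen. Step 3 then returns the following points.

| Bracket | $x$ | $z$ |
|---|---|---|
| $(p,r)$ | $(0.9,1.8,1.8)$ | $0.6$ |
| $(r',r)$ | $(1.5,1.5,1.5)$ | $0.5$ |
| $(r',q)$ | $(2.1,1.2,1.2)$ | $0.4$ |

These are all the agreements, and the last one gives the pessimistic solution. In general, the algorithm guarantees feasibility but not optimality.

## 6 Conclusions

This study treats the feasibility of partially-shared linear PBLMF problems in which the leader divides one budget per shared variable. Under Assumptions (A) and (B), the followers can always be brought to agree. When they have bounded size, the cost of finding an agreement depends on the number of shared variables. It is polynomial for one variable, and the problem is PPAD-complete for two or more. The hard instances use coefficients of exponential magnitude, and Theorem 3.2 shows that a small tolerance in the budgets restores tractability for fixed $l$. The case of one shared variable with followers of unrestricted size remains open.

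## References

1. Dempe, S: Foundations of Bilevel Programming. Kluwer Academic, Dordrecht (2002)
2. Wiesemann, W, Tsoukalas, A, Kleniati, P, Rustem, B: Pessimistic bilevel optimization. SIAM J. Optim. **23**, 353-380 (2013)
3. Calvete, HI, Galé, C: Linear bilevel multi-follower programming with independent followers. J. Glob. Optim. **39**, 409-417 (2007)
4. Lu, J, Shi, C, Zhang, G: On bilevel multi-follower decision making: general framework and solutions. Inf. Sci. **176**, 1607-1627 (2006)
5. Zheng, Y, Zhu, Z, Yuan, L: Partially-shared pessimistic bilevel multi-follower programming: concept, algorithm, and application. J. Inequal. Appl. (2016)
6. Jeroslow, RG: The polynomial hierarchy and a simple model for competitive analysis. Math. Program. **32**, 146-164 (1985)
7. Sugishita, N, Carvalho, M: Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126
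8. Ketkov, SS, Prokopyev, OA: On the complexity of bilevel linear and quadratic programs in fixed dimensions. Preprint (2025)
9. Aussel, D, Salas, D, Schmidt, M: Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458
10. Papadimitriou, CH: On the complexity of the parity argument and other inefficient proofs of existence. J. Comput. Syst. Sci. **48**, 498-532 (1994)
11. Daskalakis, C, Goldberg, PW, Papadimitriou, CH: The complexity of computing a Nash equilibrium. SIAM J. Comput. **39**, 195-259 (2009)
12. Chen, X, Deng, X: On the complexity of 2D discrete fixed point problem. Theor. Comput. Sci. **410**, 4448-4456 (2009)
13. Mehta, R: Constant rank two-player games are PPAD-hard. SIAM J. Comput. **47**, 1858-1887 (2018)
14. Adler, A, Daskalakis, C, Demaine, ED: The complexity of Hex and the Jordan curve theorem. In: Proceedings of ICALP 2016, pp. 24:1-24:14 (2016)
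15. Hollender, A, Maystre, G, Risse, K: On cutting cakes and crossing curves. arXiv:2606.13980
16. Devanur, NR, Kannan, R: Market equilibria in polynomial time for fixed number of goods or agents. In: Proceedings of FOCS 2008, pp. 45-53 (2008)
17. Hartman, P, Stampacchia, G: On some non-linear elliptic differential-functional equations. Acta Math. **115**, 271-310 (1966)
18. Whittaker, JV: A mountain-climbing problem. Can. J. Math. **18**, 873-882 (1966)
19. Goodman, JE, Pach, J, Yap, CK: Mountain climbing, ladder moving, and the ring-width of a polygon. Am. Math. Mon. **96**, 494-510 (1989)
20. Karp, RM: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85-103. Plenum, New York (1972)
21. Whitney, H: On singularities of mappings of Euclidean spaces I. Mappings of the plane into the plane. Ann. Math. **62**, 374-410 (1955)
22. Etessami, K, Yannakakis, M: On the complexity of Nash equilibria and other fixed points. SIAM J. Comput. **39**, 2531-2597 (2010)
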